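# Note: On the Penalty for Recursive Updating in One-Dimensional Numerical Integration

Claude

*Autonomous unpublished manuscript*

An integration rule can be recursively updated if every increase in the sample size retains all earlier function evaluations. In this note, we find the exact asymptotic cost of that requirement for rules with nonnegative weights, as measured by worst-case error over integrands on [0, 1] whose $r$th derivative has $L_2$ norm at most one. For every $r\ge1$, the smallest possible penalty relative to the best $n$-point rule is the factor $\{(1-4^{-r})/(2r(\log 2)^{2r+1})\}^{1/2}$, and a logarithmic sequence of locations attains it. When $r=2$ this factor is 1.21, whereas independent uniform locations incur a factor of at least 10.95. The proof rests on a sharp lower bound for the error of a nonnegative rule in terms of its spacings. It is also shown that the penalty remains exponential in $r$ when negative weights are permitted.

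(*Simulation; Numerical Integration; Extensible Quadrature; Lower Bounds*)

## 1. Introduction

The number of function evaluations needed to compute an integral is seldom known in advance. It is therefore useful to draw the locations from a single infinite sequence, so that the computation can be stopped or resumed at any sample size $n$. Monte Carlo sampling has this property, while regular grids do not.

DiCiccio and Glynn (1995) showed that independent uniform locations, weighted by the lengths of the subintervals they represent, give an error of order $n^{-2}$ for twice continuously differentiable integrands. The mean of their limiting error is twelve times the error constant of the midpoint rule, and they interpreted this factor as a penalty for recursive updating. They also suggested that a randomized Simpson rule would lose at least a constant factor. These observations raise the question of how much of the penalty is unavoidable.

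Work on extensible rules has mostly concerned rates. Sobol' (1998) and Owen (2016) showed that equally weighted rules cannot sustain a rate faster than $n^{-1}$ at all sample sizes, and Hickernell et al. (2012) overcame this obstacle with unequal weights. Exact constants are known for criteria that involve only the spacings. De Bruijn and Erdős (1949) proved that the fractional parts of $\log_2(2n-1)$ minimize the upper limit of $n$ times the largest spacing, and Ramshaw (1978) showed that this sequence is optimal under a wide class of spacing criteria. Spacing arguments of this kind give sharp lower bounds for integrands with one or two derivatives, because the error can then be bounded one subinterval at a time. With three or more derivatives, such local bounds are no longer sharp. Moreover, the best weights and their error depend on how the spacings are arranged.

This note determines the exact worst-case penalty for nonnegative weights at every integer order of $L_2$ Sobolev smoothness. The main step is to show that, whatever the arrangement, a nonnegative rule pays at least as much for each spacing as it would on a regular grid with that spacing. To our knowledge, this inequality and the resulting penalty are new for three or more derivatives.

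## 2. Description of the Main Result

Fix an integer $r\ge1$. Let $H^r$ be the Sobolev space of functions on [0, 1] with $r$ square-integrable derivatives, and let $\|\cdot\|$ be the $L_2$ norm. The error of a rule $Qf=\sum_{\nu=1}^n w_\nu f(x_\nu)$ is measured by

$$e_r(Q)=\sup\Big\{\Big|Qf-\int_0^1 f(x)dx\Big| : f\in H^r,\ \|f^{(r)}\|\le1\Big\}.$$

Given a sequence $x_1,x_2,\ldots$ in [0, 1], let $e_r(n)$ be the infimum of $e_r(Q)$ over all nonnegative weights on $x_1,\ldots,x_n$. Let $\bar e_r(n)$ be the infimum over all real weights. Thus, the weights may be chosen afresh for each $n$, but the locations may not. If the sequence is random, then so are $e_r(n)$ and $\bar e_r(n)$; the supremum over $f$ is taken before any expectation.

The standard of comparison is the best $n$-point rule. Let $B_r$ be the $r$th Bernoulli polynomial, and put

$$c_r^2=\|B_r/r!\|^2=\frac{2\zeta(2r)}{(2\pi)^{2r}}.$$

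For periodic integrands, the equally weighted regular grid is optimal among all rules and has error $c_rn^{-r}$ (see Zhensykbaev 1981). End corrections, such as those used in the Appendix, give the same asymptotic error on $H^r$. Hence,

$$\inf_Q e_r(Q)\sim c_rn^{-r} \tag{2.1}$$

as $n\to\infty$, whether or not the weights are required to be nonnegative.

Write $\{t\}$ for the fractional part of $t$, and define

$$P_r=\left(\frac{1-4^{-r}}{2r(\log2)^{2r+1}}\right)^{1/2}.$$

Our main result identifies $P_r$ as the penalty. All proofs are given in the Appendix.

**Theorem 1.** *Let $r\ge1$. With nonnegative weights, every sequence of locations, deterministic or random, satisfies*

$$\limsup_{n\to\infty}\ n^r\big(E\,e_r(n)^2\big)^{1/2}\ge P_rc_r. \tag{2.2}$$

*For the sequence $x_\nu=\{\log_2(2\nu-1)\}$,*

$$n^re_r(n)\to P_rc_r \tag{2.3}$$

*as $n\to\infty$. When $r\le2$, both statements also hold for $\bar e_r(n)$.*

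The rule that attains (2.3) is simple. The first $n$ locations are the points $\{\log_2j\}$ $(j=n,\ldots,2n-1)$, which form a regular grid in the variable $2^x$. The point indexed by $j$ receives weight approximately $1/(j\log2)$. Adjustments are made near 0, near 1, and near the place where the largest and smallest spacings meet.

The lower bound (2.2) depends on an inequality for a single rule. Join the ends of [0, 1] to form a circle, and let $\Delta_1,\ldots,\Delta_n$ be the lengths of the arcs into which $x_1,\ldots,x_n$ divide it.

**Theorem 2.** *For every $r\ge1$, every rule with nonnegative weights satisfies*

$$e_r(Q)^2\ge c_r^2\sum_{\nu=1}^n\Delta_\nu^{2r+1}. \tag{2.4}$$

*The bound holds even if only periodic integrands are considered, in which case equally weighted regular grids give equality. When $r\le2$, it holds for all real weights.*

The usual way to obtain a bound of this form is to place a separate bump function on each subinterval; see, for example, Kazashi et al. (2023). That method replaces $B_r$ in the definition of $c_r$ by the monic Legendre polynomial on [0, 1]. For $r=3$, the constant in (2.4) then falls from $1/30240$ to $1/100800$, which is too small to reveal any penalty. Indeed, (2.4) is false for real weights when $r\ge3$. By letting $r$ locations coalesce at each end of [0, 1], one approaches the two-point Hermite rule, whose error is exactly the smaller Legendre constant.

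Our proof uses nonnegativity through the classical correspondence between positive discrete measures on a circle and finite Blaschke products (see Clark 1972). The squared error becomes a weighted area integral. Its diagonal terms exceed the right side of (2.4) by a surplus that is shown to absorb all the cross terms.

Theorem 2 also applies to Monte Carlo locations. For $n\ge2$ independent uniform points, the arc following any given point has the beta distribution with parameters 1 and $n-1$. Consequently,

$$E\,e_r(n)^2\ge c_r^2\,\frac{(2r+1)!\,n!}{(n+2r)!}\sim(2r+1)!\,c_r^2n^{-2r}. \tag{2.5}$$

The two penalties compare as follows.

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Best sequence: exactly $P_r$ | 1.061 | 1.210 | 1.461 | 1.836 |
| Independent locations: at least $\sqrt{(2r+1)!}$ | 2.449 | 10.95 | 70.99 | 602.4 |

The factor of twelve found by DiCiccio and Glynn refers to a fixed integrand, so it is not itself an entry in this table. Under the worst-case criterion, however, the column for $r=2$ shows that independent sampling loses at least a comparable factor, and that little of this loss is due to recursive updating. The column for $r=4$, the order of Simpson's rule, confirms a worst-case version of their suggestion for every nonnegative weighting of the sample.

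Since $P_r^{1/r}\to1/\log2\approx1.443$, even the best sequence pays a penalty that grows exponentially with $r$. Negative weights cannot prevent exponential growth.

**Theorem 3.** *For each $\gamma\in(1,14/13)$, there exists $r_0$ such that, for all $r\ge r_0$, every deterministic or random sequence satisfies*

$$\limsup_{n\to\infty}\ n^r\big(E\,\bar e_r(n)^2\big)^{1/2}\ge\gamma^rc_r.$$

## 3. Conclusions

For nonnegative weights and worst-case error on $H^r$, the unavoidable penalty for recursive updating is exactly $P_r$, and one sequence of locations attains it for all $r$. This penalty is modest at low orders and exponential at high orders. With nonnegative weights, the penalty for independent sampling grows faster than exponentially. We have not determined the exact penalty for real weights when $r\ge3$. Theorems 1 and 3 place its exponential growth rate between $14/13$ and $1/\log2$.

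## Appendix

Throughout, $m=2r$. We begin with Theorem 2, on which Theorem 1 depends.

PROOF OF THEOREM 2. We may assume that the weights sum to one, since otherwise the error is infinite. Regard $\mu=\sum w_\nu\delta_{x_\nu}$ as a measure on the circle. Merging coincident locations and deleting those of weight zero cannot decrease the right side of (2.4), so we assume that this has been done. Put $\hat\mu(k)=\sum_\nu w_\nu e^{-2\pi ikx_\nu}$ and

$$K(x)=\sum_{k\ne0}\frac{\hat\mu(k)}{(2\pi ik)^r}e^{2\pi ikx}. \tag{A.1}$$

Then $K^{(r)}=\mu-1$. By Parseval's identity, $\|K\|$ is the worst-case error over periodic integrands, so $e_r(Q)\ge\|K\|$.

On each arc, $K$ is a polynomial of degree $r$ with leading coefficient $-1/r!$. For $r\le2$, the monic polynomial of least $L_2$ norm on [0, 1] is $B_r$. Hence, an arc of length $\Delta$ contributes at least $c_r^2\Delta^{m+1}$ to $\|K\|^2$, whatever the signs of the weights. It remains to treat positive weights with $m\ge6$.

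For $z=x+iy$ with $y>0$, define

$$\phi(z)=\sum_{k\ge1}\hat\mu(k)e^{2\pi ikz},\qquad \Theta=\frac{\phi}{1+\phi}.$$

The function $1+2\phi(z)=i\sum_\nu w_\nu\cot\pi(z-x_\nu)$ has positive real part for $y>0$, and it is purely imaginary on the real axis away from its poles. Therefore, $\Theta$ is a finite Blaschke product in $e^{2\pi iz}$, and $|\Theta|\le e^{-2\pi y}$ by the Schwarz lemma. Write $\Theta=e^{-v+i\theta}$. On the real axis, $p(x)=\theta_x(x,0)$ is positive, and $\Theta=1$ exactly at the locations $x_\nu$. Thus, $p$ has integral $2\pi$ over each arc, and Jensen's inequality gives

$$\int_0^1p^{-m}dx\ge(2\pi)^{-m}\sum_\nu\Delta_\nu^{m+1}. \tag{A.2}$$

Let $\langle U\rangle=\int_0^\infty\int_0^1y^{m-1}U\,dx\,dy$ and $C_m=(m-1)!/2^m$. Since $\phi=\sum_{j\ge1}\Theta^j$, Parseval's identity yields

$$\frac{C_m}{2}\|K\|^2=\langle|\phi|^2\rangle=\sum_{j\ge1}\langle|\Theta|^{2j}\rangle+2\,\mathrm{Re}\sum_{j,k\ge1}\langle|\Theta|^{2j}\Theta^k\rangle. \tag{A.3}$$

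The series converge absolutely because $|\Theta|\le e^{-2\pi y}$ and $m>2$.

Both sums will be analyzed by means of one identity. Set

$$a=yv_y-v,\qquad b=yv_x,\qquad D=a+ib.$$

Away from the zeros of $\Theta$, the Cauchy–Riemann equations give

$$yv_y=y\theta_x=v+a,\qquad yv_x=-y\theta_y=b,\qquad b_x+a_y=0.$$

Hence, for any integer $k\ge0$ and any smooth functions $d,g,h$ of $v$,

$$\begin{aligned}
&\partial_x\big[y^me^{ik\theta}(hb-ig)\big]+\partial_y\big[y^me^{ik\theta}(ha+d)\big]\\
&\quad=y^{m-1}e^{ik\theta}\big\{md+v(d'+kg)+(mh+vh'+d'+kg)a\\
&\qquad\qquad\qquad\quad+i(kvh-kd-g')b+h'|D|^2\big\}.
\end{aligned}\tag{A.4}$$

We shall integrate over one period of the region $y>\eta$, with small discs about the finitely many zeros of $\Theta$ removed. In each application, $d$, $g$, and $h$ are $O(e^{-2v})$ as $v\to\infty$. Since $e^{-v}|\nabla v|=|\Theta'|$, the vector field is bounded near the zeros and decays exponentially as $y\to\infty$. When the discs shrink, only the flux through $y=\eta$ remains. To evaluate its limit as $\eta\to0$, note that $v=p(x)y+O(y^2)$ and $a=O(y^2)$, uniformly in $x$.

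*The diagonal terms.* In (A.4), take $k=0$, $g=0$, and

$$d=-\int_1^\infty t^{m-1}e^{-2tv}dt,\qquad h=2\int_1^\infty(t-1)t^{m-1}e^{-2tv}dt.$$

Integration by parts in $t$ shows that $md+vd'=e^{-2v}$ and $mh+vh'+d'=0$. Also, $h'=-\kappa$, where

$$\kappa(v)=4\int_1^\infty(t-1)t^me^{-2tv}dt=4v^{-m-2}\int_v^\infty(s-v)s^me^{-2s}ds. \tag{A.5}$$

As $v\to0$, we have $d\sim-C_mv^{-m}$ and $h=O(v^{-m-1})$. It follows that

$$\langle|\Theta|^2\rangle=C_m\int_0^1p^{-m}dx+S,\qquad S=\langle\kappa|D|^2\rangle,$$

with $0\le S<\infty$. The same argument applies to $\Theta^j$, with $jp$ in place of $p$. Retaining the surplus only for $j=1$, we obtain

$$\sum_{j\ge1}\langle|\Theta|^{2j}\rangle\ge C_m\zeta(m)\int_0^1p^{-m}dx+S. \tag{A.6}$$

*The cross terms.* Fix $j,k\ge1$, and put $\sigma(v)=4j(j+k)v^me^{-2(j+k)v}$. Define $h=h_{jk}$ and $N=N_{jk}$, both vanishing at $v=\infty$, by

$$h'=\frac{W}{v^{m+2}},\qquad W=\frac{\sinh kv}{k}\int_v^\infty\sigma(s)ds,\qquad N'=-\frac{2j(j+k)}{k}e^{-2jv}(1-e^{-2kv}).$$

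Now let

$$F=(e^{-2jv}-N)e^{-kv},\qquad d=vh+\frac{F+v^2h'}{m},\qquad g=-\frac{mh+vh'+d'}{k}.$$

With these choices, $md+v(d'+kg)=F$, and the coefficient of $a$ in (A.4) vanishes. For the coefficient of $ib$, substitution gives

$$mkv^m(kvh-kd-g')=v^m(F''-k^2F)+(W''-k^2W).$$

Since $v^me^{-2kv}N'=-k^{-1}\sigma e^{-kv}\sinh kv$, the two terms on the right are

$$\begin{aligned}
v^m(F''-k^2F)&=\sigma e^{kv}-e^{kv}(v^me^{-2kv}N')'+mv^{m-1}e^{-kv}N'\\
&=2\sigma\cosh kv+k^{-1}\sigma'\sinh kv+mv^{m-1}e^{-kv}N',\\
W''-k^2W&=-2\sigma\cosh kv-k^{-1}\sigma'\sinh kv.
\end{aligned}$$

Thus, $kvh-kd-g'=e^{-kv}N'/(kv)$, and the right side of (A.4) equals

$$y^{m-1}\Big\{\Theta^k\Big(|\Theta|^{2j}-N+\frac{iN'b}{kv}\Big)+e^{ik\theta}h'|D|^2\Big\}. \tag{A.7}$$

To remove the terms involving $N$, define

$$A_k(z)=\int_y^\infty\Theta(x+it)^kdt,\qquad R_k=A_k-\frac{y\Theta^k}{kv}.$$

The function $A_k$ is bounded and holomorphic, with $A_k'=i\Theta^k$. Therefore,

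$$\partial_x\big[-iy^{m-1}NA_k\big]=y^{m-1}\Big\{\Theta^k\Big(N-\frac{iN'b}{kv}\Big)-\frac{iN'bR_k}{y}\Big\}. \tag{A.8}$$

Add (A.7) and (A.8), and integrate. The field in (A.8) contributes no flux. The remaining flux through $y=\eta$ tends to zero, because now $h=O(v^{-m})$ and $d=O(v^{1-m})$ as $v\to0$. Hence,

$$\big|\langle|\Theta|^{2j}\Theta^k\rangle\big|\le\langle h_{jk}'|D|^2\rangle+\big\langle|N_{jk}'|\,|D|\,|R_k|/y\big\rangle. \tag{A.9}$$

*The first term of* (A.9). For $s\ge v$, we have $\sinh kv\le e^{ks}/2$. Also, $(j+k)/k\le j+1$. Summing the resulting series gives

$$\sum_{j,k}h_{jk}'(v)\le4v^{-m-2}\int_v^\infty s^me^{-2s}\psi(s)ds,\qquad \psi(s)=\frac1{(e^s-1)(1-e^{-2s})^3}.$$

An integration by parts in (A.5) shows that $\kappa\ge2v^{-m-2}\int_v^\infty s^me^{-2s}ds$. Let $Z$ have the gamma density proportional to $s^me^{-2s}$. Since $\psi$ is decreasing,

$$\kappa^{-1}\sum_{j,k}h_{jk}'\le2E[\psi(Z)\mid Z>v]\le2E\psi(Z).$$

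Now, $\psi(s)=\sum_{l\ge3}\psi_le^{-(l-2)s}$, where

$$\psi_l=\binom{\lfloor(l-3)/2\rfloor+3}{3}\le\frac{(l-1)(l+1)(l+3)}{48}\le\frac{l^3}{27}.$$

Furthermore, $Ee^{-(l-2)Z}=(2/l)^{m+1}\le(2/l)^7$. Thus, $E\psi(Z)\le(128/27)\sum_{l\ge3}l^{-4}<0.1$, and

$$\sum_{j,k}\langle h_{jk}'|D|^2\rangle\le0.2\,S. \tag{A.10}$$

*The second term of* (A.9). The first integral in (A.5) increases with $m$. Evaluating it at $m=6$ gives

$$\begin{aligned}
\kappa&\ge e^{-2v}v^{-8}(v^6+6v^5+22.5v^4+60v^3+112.5v^2+135v+78.75)\\
&\ge e^{-2v}v^{-8}q(v)^2,
\end{aligned}$$

where $q(v)=v^3+3v^2+6v+8$. The last inequality holds coefficient by coefficient.

With $u=e^{-2v}$, we have $(1+u)(1+\cdots+u^{k-1})=\sum_{l=0}^{k-1}(u^l+u^{k-l})\le k(1+u^k)$. Hence,

$$\sum_j|N_{jk}'|=\frac{2u}{(1-u)^2}\Big\{1-u^k+\frac{(1+u)(1-u^k)}{k(1-u)}\Big\}\le\frac{4u}{(1-u)^2}\le\frac{e^{-2v}(1+2v)^2}{v^2}.$$

Since $2q(v)-3(1+2v)^2=2v^3-6v^2+13>0$ and $v^2e^{-v}\le4e^{-2}$, it follows that

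$$\kappa^{-1/2}\sum_j|N_{jk}'|\le v^2e^{-v}\frac{(1+2v)^2}{q(v)}\le\frac{8}{3e^2}<0.37. \tag{A.11}$$

Next, $y\Theta_y=-(v+D)\Theta$ and $\partial_y(y/v)=-a/v^2$, so that

$$\partial_yR_k=\Theta^k\Big(\frac Dv+\frac a{kv^2}\Big).$$

Therefore, $|\partial_yR_k|\le\beta_k\kappa^{1/2}|D|$, where

$$\beta_k=\sup_{v>0}\ e^{-(k-1)v}\,\frac{v^2(v+1/k)}{q(v)}.$$

Clearly, $\beta_1\le1$. For $k\ge2$, we have $v+1/k\le q(v)/6$, and hence $\beta_k\le2/(3e^2(k-1)^2)$. Thus, $\sum_k\beta_k<1.15$.

On each vertical line that avoids the zeros of $\Theta$, the function $R_k$ is smooth and vanishes at infinity. Hardy's inequality (Hardy et al. 1952, Theorem 330) then states that

$$\int_0^\infty y^{m-3}|R_k|^2dy\le\Big(\frac2{m-2}\Big)^2\int_0^\infty y^{m-1}|\partial_yR_k|^2dy.$$

Since $m\ge6$, we obtain $\langle|R_k/y|^2\rangle\le\beta_k^2S/4$. By (A.11) and the Cauchy–Schwarz inequality,

$$\sum_{j,k}\big\langle|N_{jk}'|\,|D|\,|R_k|/y\big\rangle\le\tfrac12(0.37)(1.15)S\le0.22\,S. \tag{A.12}$$

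By (A.9), (A.10), and (A.12), the cross terms in (A.3) have absolute value at most $2(0.2+0.22)S\le S$. Hence, (A.6) gives $\|K\|^2\ge2\zeta(m)\int_0^1p^{-m}dx$, and (2.4) follows from (A.2). ∎

PROOF OF THEOREM 1. Put $L=\log2$. Given Theorem 2, the lower bound becomes a spacing problem of the kind studied by de Bruijn and Erdős (1949) and Ramshaw (1978). We include an argument that also covers random sequences.

For the spacings at sample size $n$, let $G_n=\sum\Delta_\nu^{m+1}$ and $H_n=-\sum\Delta_\nu\log_2\Delta_\nu$. It suffices to show that if $EG_n\le Mn^{-m}$ for all large $n$, then $M\ge P_r^2$. Under this assumption, two applications of Jensen's inequality give

$$EH_n\ge-\frac1m\log_2EG_n\ge\log_2n-O(1). \tag{A.13}$$

The point $x_{n+1}$ divides an arc of some length $\Delta$ in proportions $t$ and $1-t$. The binary entropy of $t$, in bits, is at most $2\sqrt{t(1-t)}$ (see Topsøe 2001). Thus, $\eta_n=H_{n+1}-H_n$ satisfies $0\le\eta_n\le2\Delta\sqrt{t(1-t)}$. Expansion in even powers of $2t-1$ shows that

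$$t^{m+1}+(1-t)^{m+1}\le2^{-m}+(1-2^{-m})(2t-1)^2.$$

Consequently,

$$G_n-G_{n+1}\ge(1-2^{-m})\,4t(1-t)\Delta^{m+1}\ge(1-2^{-m})\eta_n^{m+1}.$$

Bounding $\eta^{m+1}$ below by its tangent at $\eta=1/(nL)$ yields

$$\frac{n^m(G_n-G_{n+1})}{1-2^{-m}}\ge\frac{(m+1)\eta_n}{L^m}-\frac m{nL^{m+1}}.$$

Sum over $n<J$ and take expectations. Summation by parts gives $\sum_{n<J}n^m(G_n-G_{n+1})\le m\sum_{n<J}n^{m-1}G_n$. Hence, by (A.13),

$$\frac{mM}{1-2^{-m}}\log J\ge\frac{\log J}{L^{m+1}}-O(1).$$

Letting $J\to\infty$ shows that $M\ge P_r^2$, which proves (2.2).

For the logarithmic sequence, the spacings are $\log_2(1+1/j)$ $(j=n,\ldots,2n-1)$. Thus, $n^mG_n\to P_r^2$, and Theorem 2 gives the lower bound in (2.3).

To obtain the upper bound, fix $\delta\in(0,1)$. Choose a smooth function $\chi$ with values in [0, 1], supported on $[-\delta,1]$, such that $\chi(u)+\chi(u-1)=1$ for $0\le u\le1$. Define

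$$F(t)=\frac{\chi(\log_2(t/n))}{tL}f(\{\log_2t\}),\qquad Q_0f=\sum_{j\ge1}F(j).$$

The rule $Q_0$ has nonnegative weights and uses only $x_1,\ldots,x_n$. Moreover, $\int_0^\infty F=\int_0^1f$. Constants below may depend on $r$ and $\chi$.

Suppose first that $f$ is periodic, has mean zero, and satisfies $\|f^{(r)}\|\le1$. Its lower derivatives then have norm at most one as well. The Euler–Maclaurin formula gives

$$|Q_0f|=\Big|\int_0^\infty\frac{B_r(\{t\})}{r!}F^{(r)}(t)dt\Big|.$$

The part of $F^{(r)}$ that involves $f^{(r)}$ is $f^{(r)}(\{\log_2t\})\chi(\log_2(t/n))(tL)^{-r-1}$. The rest has total variation $O(n^{-r-1})$, so one more integration by parts shows that it contributes $O(n^{-r-1})$. For the main part, apply the Cauchy–Schwarz inequality with respect to $\chi(\log_2(t/n))dt/(tL)$, a measure under which $\{\log_2t\}$ is uniform. The square of the main contribution is then at most

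$$\int_{2^{-\delta}n}^{2n}\Big(\frac{B_r(\{t\})}{r!}\Big)^2\frac{dt}{(tL)^{m+1}}\sim\frac{c_r^2}{n^m}\cdot\frac{2^{m\delta}-2^{-m}}{mL^{m+1}}. \tag{A.14}$$

Since $Q_01\to1$, the normalized rule $Q=Q_0/(Q_01)$ obeys the same asymptotic error bound for all periodic integrands with $\|f^{(r)}\|\le1$.

A general $f\in H^r$ can be written as

$$f=f_0+\sum_{l=1}^r\big(f^{(l-1)}(1)-f^{(l-1)}(0)\big)\frac{B_l}{l!},$$

where $f_0$ is periodic and $\|f_0^{(r)}\|\le\|f^{(r)}\|$. Let $\epsilon_l=Q(B_l/l!)$. When $f=B_l$, the function $F^{(l-1)}$ has total variation $O(n^{-l})$, so the Euler–Maclaurin formula gives $\epsilon_l=O(n^{-l})$. Now,

$$Qf-\int_0^1f=Qf_0-\int_0^1f_0+\Lambda_1f-\Lambda_0f,\qquad \Lambda_xf=\sum_{l=1}^r\epsilon_lf^{(l-1)}(x).$$

We cancel the last two terms by a boundary-layer correction of the usual type (see Sobolev and Vaskevich 1997), taking care to keep the weights nonnegative.

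For even $j\in[n,2n)$, both $j$ and $j/2$ contribute to the location $\{\log_2j\}$, so its weight in $Q_0$ is at least $1/(2nL)$. For some constant $C$, every open subinterval of length $C/n$ contains such a location. Select $t_1,\ldots,t_J$ from $J$ consecutive subintervals of this length, starting at 0. For $J$ large enough in terms of $r$, equivalence of norms and Markov's derivative inequality show that every polynomial $\Pi$ of degree less than $r$ satisfies

$$|\Lambda_0\Pi|\le\frac{C'}n\max_{[0,JC/n]}|\Pi|\le\frac{C''}{nJ}\sum_{l=1}^J|\Pi(t_l)|,$$

with constants independent of $n$ and $J$. By the Hahn–Banach theorem, there are numbers $d_l$ with $|d_l|\le C''/(nJ)$ such that $\Lambda_0\Pi=\sum d_l\Pi(t_l)$ for all these polynomials. Fix $J$ so large that adding the $d_l$ leaves the weights nonnegative. Taylor's formula gives

$$\Big|\Lambda_0f-\sum_ld_lf(t_l)\Big|=O(n^{-r-1/2})\|f^{(r)}\|.$$

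The endpoint 1 is treated in the same way, with the opposite sign. Thus, $e_r(n)^2$ is asymptotically bounded by (A.14), and letting $\delta\to0$ proves (2.3). For $r\le2$, Theorem 2 holds for real weights, so the same proof applies to $\bar e_r(n)$. ∎

PROOF OF THEOREM 3. Let $r\ge3$, let $1/h$ be a positive integer, and put $T_h(\Delta)=\min(\max(2\Delta-h,0),h)$. We first show that

$$\sum_{\nu=1}^nT_h(\Delta_\nu)\ge2-nh-4(2\pi/h)^m\bar e_r(n)^2. \tag{A.15}$$

The argument counts sign changes, as is customary in the theory of monosplines (see Zhensykbaev 1981).

Consider any real weights that sum to one. Let $K$ be as in (A.1), and put $\epsilon=(2\pi/h)^m\|K\|^2$. Let $K_0$ be the corresponding function for an equally weighted grid of spacing $h$ with a uniform random shift. The first harmonic of $K_0$ has amplitude $2(h/2\pi)^r$. The others have total amplitude at most $2(\zeta(3)-1)(h/2\pi)^r$. Hence, $K_0$ alternates in sign, with absolute value at least $(h/2\pi)^r$, at $2/h$ equally spaced points.

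By Chebyshev's inequality, the expected number of these points at which $|K|\ge(h/2\pi)^r$ is at most $2\epsilon/h$. Discarding a point removes at most two sign changes. Thus, $K-K_0$ has on average at least $2(1-2\epsilon)/h$ sign changes around the circle, and by Rolle's theorem so does the step function $(K-K_0)^{(r-1)}$. Its jumps therefore contain, on average, at least $(1-2\epsilon)/h$ maximal runs of positive jumps.

The jumps are $w_\nu$ at the locations and $-h$ at the grid points. Suppose that the locations are distinct and the weights are nonzero. Each positive run ends at a location of positive weight. If the next location has negative weight, charge $1/2$ to each of the two arcs adjoining that next location. Otherwise, the intervening arc contains a grid point, and we charge 1 to that arc. No arc is charged twice, and an arc of length $\Delta$ contains a grid point with probability $\min(\Delta/h,1)$. Consequently,

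$$\sum_\nu\min\big(\max(\Delta_\nu/h,\tfrac12),1\big)\ge\frac{1-2\epsilon}{h}.$$

Each summand lies between $1/2$ and 1, so restoring repeated locations or locations of weight zero cannot decrease the left side. Multiplying by $2h$, subtracting $nh$, and optimizing the weights gives (A.15).

Now compare sample sizes $n$ and $3n/2$, using $h$ and $h'=2h/3$, respectively. Checking the cases $\Delta\le h'$, $h'\le\Delta\le h$, and $\Delta\ge h$ shows that

$$T_h(\Delta)+T_{h'}(\Delta)\le5\Delta/3.$$

This bounds the total contribution to the two sums from an arc that is not divided between these sample sizes. Since $T_h(\Delta)\le\min(\Delta,h)$, a divided arc contributes at most $\min(\Delta,h)+\Delta\le5\Delta/3+h/3$. At most $n/2$ arcs are divided, so the two sums together are at most $5/3+nh/6$.

Fix a rational $\gamma_1\in(\gamma,14/13)$, and take $h=\gamma_1/n$, with $n$ and $1/h$ both even. If the asserted bound fails, then $E\,\bar e_r(n)^2\le c_r^2\gamma^mn^{-m}$ for all large $n$. Taking expectations in (A.15) at both sample sizes gives

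$$4-2\gamma_1-16\zeta(m)(\gamma/\gamma_1)^m\le\frac53+\frac{\gamma_1}6.$$

Since $\gamma_1<14/13$, this is impossible once $r$ exceeds a threshold that depends only on $\gamma$. ∎

## References

Clark, D. N., "One Dimensional Perturbations of Restricted Shifts," *J. Analyse Math.*, 25 (1972), 169–191.

de Bruijn, N. G. and P. Erdős, "Sequences of Points on a Circle," *Indag. Math.*, 11 (1949), 46–49.

DiCiccio, T. J. and P. W. Glynn, "Note: On the Value of Function Evaluation Location Information in Monte Carlo Simulation," *Management Sci.*, 41 (1995), 733–737.

Hardy, G. H., J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

Hickernell, F. J., P. Kritzer, F. Y. Kuo, and D. Nuyens, "Weighted Compound Integration Rules with Higher Order Convergence for All N," *Numer. Algorithms*, 59 (2012), 161–183.

Kazashi, Y., Y. Suzuki, and T. Goda, "Suboptimality of Gauss–Hermite Quadrature and Optimality of the Trapezoidal Rule for Functions with Finite Smoothness," *SIAM J. Numer. Anal.*, 61 (2023), 1426–1448.

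Owen, A. B., "A Constraint on Extensible Quadrature Rules," *Numer. Math.*, 132 (2016), 511–518.

Ramshaw, L., "On the Gap Structure of Sequences of Points on a Circle," *Indag. Math.*, 40 (1978), 527–541.

Sobol', I. M., "On Quasi-Monte Carlo Integrations," *Math. Comput. Simulation*, 47 (1998), 103–112.

Sobolev, S. L. and V. L. Vaskevich, *The Theory of Cubature Formulas*, Kluwer, Dordrecht, 1997.

Topsøe, F., "Bounds for Entropy and Divergence for Distributions over a Two-Element Set," *J. Inequal. Pure Appl. Math.*, 2 (2001), Article 25.

Zhensykbaev, A. A., "Monosplines of Minimal Norm and the Best Quadrature Formulae," *Russian Math. Surveys*, 36, 4 (1981), 121–180.
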